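# The adaptivity gap of the blackjack knapsack problem under monotone symmetric constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic knapsack; Benefit of adaptivity; Symmetric norms

## Abstract

In the stochastic blackjack knapsack problem, items with deterministic values and independent non-negative random sizes are inserted one at a time, and a policy that overflows the knapsack loses everything. When overflow is decided by the sum of the sizes, a set of items fixed in advance is known to earn a constant fraction of the adaptive optimum. We determine what remains of this fact when the sum is replaced by an arbitrary constraint that is monotone and invariant under permutations of the realized sizes.

First we show that the worst-case adaptivity gap over all such constraints on $n$ items is $(e+o(1))\ln n/\ln\ln n$. If an overflow forfeits only the last item, it is $(1+o(1))\ln n/\ln\ln n$. Then we turn to budgets on a monotone symmetric norm of the sizes. There the worst-case gap is still $\Theta(\log n/\log\log n)$. However, if the non-adaptive policy receives $1+\varepsilon$ times the budget, the worst-case gap is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ as $\varepsilon\to0$, with no dependence on $n$. Finally, for fixed $\varepsilon$, explicitly given finite distributions and an oracle for the norm, we compute such a non-adaptive policy in randomized polynomial time.

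## 1. Introduction

The knapsack problem asks for a most valuable subset of $n$ items, with values $v_1,\dots,v_n\ge 0$ and sizes $S_1,\dots,S_n\ge 0$, whose sizes add up to at most one. In the stochastic version of Dean, Goemans and Vondrák [7], the sizes are independent random variables that are revealed upon insertion. Levin and Vainer [11] studied the blackjack version, in which an overflow destroys all the value collected. In both versions, reacting to the revealed sizes is worth only a constant factor.

The proofs of these results use the fact that sizes are added: they summarize each item by its mean truncated size and compare policies with a linear program. Many capacity constraints are not additive. One may bound an $\ell_p$ norm of the sizes, the total of the ten largest sizes, or an order statistic. One may also ask that the items can be packed into given bins once their sizes are known. What these constraints share with the sum is that smaller sizes never hurt, and that it does not matter which item received which size. We ask how much adaptivity is worth under these two assumptions alone.

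For $x\in\mathbb R_+^n$, let $x_{(r)}$ be the $r$-th largest entry of $x$, with $x_{(r)}=0$ for $r>n$. Write $y\preceq x$ if $y_{(r)}\le x_{(r)}$ for all $r$. For $A\subseteq[n]$, let $S_A$ be the vector with entries $S_i$ for $i\in A$ and $0$ elsewhere.

**Definition 1.** A *symmetric rule* is a Borel family $\mathcal R$ of pairs $(A,x)$, with $A\subseteq[n]$ and $x\in\mathbb R_+^n$, that contains $(\emptyset,0)$ and satisfies
$$(A,x)\in\mathcal R,\quad B\subseteq A,\quad y\preceq x\quad\Longrightarrow\quad (B,y)\in\mathcal R .$$
A set $A$ *fits* if $(A,S_A)\in\mathcal R$. The rule is *pure* if membership depends only on $x$.

**Definition 2.** An instance consists of a symmetric rule, deterministic values $v_i\ge0$, and independent sizes $S_i\ge 0$ with known distributions. A policy inserts distinct items one at a time, observes their sizes, and may stop at any moment with the total value of the inserted items. If the inserted set ceases to fit, an *overflow* occurs and the process ends. In the *blackjack model* (BKP) the policy then receives nothing. In the *standard model* (SKP) it keeps the values of all inserted items except the last.

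All the examples above are pure rules, and so are their conjunctions and disjunctions. Symmetry is required only in the sizes. The dependence on $A$ can express any downward-closed constraint on the items, or a capacity that shrinks as $A$ grows.

A policy is *non-adaptive* if it ignores the observed sizes. It is then a fixed set in BKP and a fixed sequence in SKP. The *adaptivity gap* of a class of instances is the supremum of the ratio between the best expected values of adaptive and non-adaptive policies. If the latter is zero then so is the former, and we disregard such instances.

**Notation.** We write $P$ for probability, $E$ for expectation, and $v(A)=\sum_{i\in A}v_i$. The adaptive optima in BKP and SKP are $ADAPT_B$ and $ADAPT_S$, and the non-adaptive optima are $NA_B$ and $NA_S$. Clearly $ADAPT_B\le ADAPT_S$ and $NA_B\le NA_S$. A *symmetric norm* is a norm invariant under permutations and sign changes of the coordinates. Such a norm is monotone on $\mathbb R^n_+$, so $\|x\|\le1$ is a pure rule. Throughout,
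$$L(N)=\frac{\ln N}{\ln\ln N}.$$

**Related work.** For the sum, Dean et al. [7] bound the gap by $4$ in SKP and by $9.5$ for fixed sets. Levin and Vainer [11] show that the gap of BKP is $3/2$ for two items, at most $11.66$ in general, and at most $8$ for Bernoulli sizes. Barak and Talgam-Cohen [3] place it between $2$ and $8.47$. Fu, Li and Xu [8] give an approximation scheme for adaptive BKP with enlarged capacity. The gap can be unbounded for other payoff formulas [12], and it grows polynomially with the dimension for vector sizes [6].

Symmetric norms have been studied as objectives in deterministic [5] and stochastic [10] optimization. For stochastic probing with a symmetric norm as the *objective*, Patton, Russo and Singla [14] bound the adaptivity gap by $O(\log n)$, and Li, Liu and Zhang [13] by a constant. Theorem 4 below shows that a norm in the *constraint* behaves differently. Aleman Espinosa, Ibrahimpur and Swamy [1] study knapsack with a symmetric norm budget and deterministic sizes. We know of no earlier bound on the adaptivity gap for general symmetric norm budgets or for symmetric rules.

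We borrow three ideas. Martingale estimates with a union bound over size thresholds were used for stochastic orienteering by Gupta, Krishnaswamy, Nagarajan and Ravi [9]. Lower bounds in which the adaptive policy searches for a threshold appear in Bansal and Nagarajan [2] and, for adversarial sampling, in Ben-Eliezer and Yogev [4]. Describing a vector by its order statistics at geometrically spaced positions, and enumerating these descriptions, follows [5,10].

**Our results.** The main theorem determines the gap, including its leading constant.

**Theorem 3.** *As $N\to\infty$, the adaptivity gap over all instances with a symmetric rule and at most $N$ items is $(e+o(1))L(N)$ in BKP and $(1+o(1))L(N)$ in SKP. The same holds for instances with any number of items whose sizes take at most $N$ distinct values in total. The lower bounds hold already for pure rules of the form $x_{(1)}+x_{(k+1)}\le1$.*

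Convexity of the constraint does not change the order of the gap.

**Theorem 4.** *In both models, the adaptivity gap over all instances with at most $N$ items and a rule $\|x\|\le1$, where $\|\cdot\|$ ranges over the symmetric norms, is $\Theta(L(N))$.*

For norms, a small amount of extra capacity removes the dependence on the number of items.

**Theorem 5.** *Compare adaptive policies under $\|x\|\le 1$ with non-adaptive policies under $\|x\|\le1+\varepsilon$. In both models, the supremum of the ratio of the optima over all $n$, all symmetric norms and all instances is $\Theta(L(1/\varepsilon))$ as $\varepsilon\to0$. It is at most $(e+o(1))L(1/\varepsilon)$ in BKP and at most $(1+o(1))L(1/\varepsilon)$ in SKP.*

**Theorem 6.** *Suppose that the values and the finitely supported size distributions are listed explicitly as rational numbers, with total length $\Sigma$.*

*(a) For a pure rule given by a membership oracle, a random non-adaptive policy that meets the upper bound of Theorem 3 (with $N=n$) in expectation can be computed in time $\Sigma^{O(\log n)}$.*

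*(b) For a symmetric norm given by a value oracle and any fixed, sufficiently small rational $\varepsilon>0$, a random non-adaptive policy that meets the upper bound of Theorem 5 in expectation can be computed in polynomial time.*

These are worst-case results over classes of rules, and they do not improve the constants known for the sum.

Symmetry cannot be dropped, even for norms. Take $r^2$ groups of $r$ items each, with unit values and Bernoulli sizes of mean $1/r$, and require every group to have total size at most one. Stopping in each group at its first non-zero size earns at least $r^3/2$. A fixed set with $m_g$ items of group $g$ overflows in that group with probability at least $m_g(m_g-1)/(2er^2)$. By convexity, a set of $ar^2$ items therefore fits with probability at most $\exp(-a(a-1)/(2e))$. Hence $NA_S=O(r^2)$, and the gap is $\Omega(n^{1/3})$.

Sections 2 and 3 prove the two halves of Theorem 3. Section 4 treats norms, and Section 5 gives the algorithm.

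## 2. A lower bound using two order statistics

All our lower bounds use the following *search*. Fix integers $k,R\ge2$, and call the integers $1,\dots,R^k-1$ *types*. We write an integer $0\le u<R^k$ in base $R$ as $(u_1,\dots,u_k)$, with the most significant digit first. A *test* of a type results in a *hit* or a *miss*.

The search starts with $\ell=0$ and runs in stages $s=1,\dots,k$. In stage $s$ it repeats the following step at most $R-1$ times. It tests the type $u=\ell+R^{k-s}$. On a miss it sets $\ell:=u$, and on a hit it ends the stage.

**Lemma 7.** *Let $\ell$ be the final value of the search. The types tested in stage $s$ are $(\ell_1,\dots,\ell_{s-1},a,0,\dots,0)$, where $a=1,\dots,\ell_s$ are misses and $a=\ell_s+1$, if it is less than $R$, is a hit. In particular, no type is tested twice, there are at most $k$ hits, all missed types are at most $\ell$, and all hit types exceed $\ell$.*

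*If every test is a hit with conditional probability at most $p$, then the expected number of tests is at least $k\,(1-(1-p)^{R-1})/p$.*

**Proof.** Stage $s$ changes only the $s$-th digit of $\ell$, raising it by one at each miss. This gives the first part. For $a\le R-1$, the $a$-th test of a stage takes place with probability at least $(1-p)^{a-1}$. Summing gives the second part. □

**Proof of the lower bounds in Theorem 3.** Take one item of value $1$ for each type, so that $n=R^k-1$. Item $u$ has size $3n-u$ with probability $p$ (a hit) and size $u$ otherwise (a miss). The rule, before rescaling, is
$$x_{(1)}+x_{(k+1)}\le 3n-1 .$$

The adaptive policy runs the search, testing a type by inserting its item. By Lemma 7, the final size vector has $x_{(1)}\le 3n-\ell-1$ and $x_{(k+1)}\le\ell$. So the policy never overflows, and
$$ADAPT_B\ge k\,(1-(1-p)^{R-1})/p .$$

Now fix a set of $m>k$ items. If one of its $m-k$ lowest-numbered items, say $u$, is a hit, then $x_{(1)}\ge3n-u$ and $x_{(k+1)}\ge u$. Thus the set fits with probability at most $(1-p)^{m-k}$. It follows that
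$$NA_B\le k+\max_{t\ge0}te^{-pt}=k+\frac1{ep},\qquad NA_S\le k+\sum_{t\ge1}(1-p)^t\le k+\frac1p .$$

Take $p=1/(k\ln k)$ and $R=\lceil k\ln^2k\rceil$. As $k\to\infty$, the ratio is at least $(e-o(1))k$ in BKP and at least $(1-o(1))k$ in SKP. Given $N$, choose the largest $k$ with $2R^k\le N$. The instance has at most $N$ items and at most $N$ possible sizes. Since $\ln N=(1+o(1))k\ln k$, we have $k=(1+o(1))L(N)$. □

## 3. An upper bound for all symmetric rules

The non-adaptive policy will be a sparse random sample of the items in one run of an adaptive policy. We want the fresh sizes of the sample to be dominated, in sorted order, by the sizes seen in that run. Concentration gives this except at the largest few positions.

To handle those positions, we mark an item when its size lies in an upper tail whose probability is roughly the item's value. The number of marks then measures the value collected. We show that either a good sample exists, or nearly all marks of the run fall in a set of items in which few marks were expected. There are few candidates for this set, which limits the number of marks.

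Let $M$ be a large integer. In this section, $o(1)$ denotes a quantity that depends only on $M$ and tends to zero as $M\to\infty$. Put
$$\lambda=\ln M,\quad \delta=\frac1{\lceil\ln\lambda\rceil},\quad K=\lceil\delta^3\lambda\rceil,\quad D=\frac8{\delta^3},\quad W=\frac{4D}\delta .$$
Then
$$\delta\to0,\qquad \delta K\to\infty,\qquad \delta\lambda=(1+o(1))L(M),\qquad \frac{K+W}{\delta}=o(L(M)).\tag{1}$$

Let $K_{-1}=0$ and $K_j=2^jK$ for $j\ge0$. Let $J$ be the least $j\ge0$ with $K_j\ge n$. A *template* is a sequence $\theta=(\theta_0\ge\dots\ge\theta_J\ge0)$. It represents the vector $\hat\theta\in\mathbb R^n_+$ whose $r$-th entry is $\theta_j$ for $K_{j-1}<r\le K_j$. Observe that
$$y\preceq\hat\theta\iff\text{for each }j=0,\dots,J,\text{ at most }K_{j-1}\text{ entries of }y\text{ exceed }\theta_j.\tag{2}$$

To cover Theorem 5 as well, we allow the non-adaptive policy a larger rule.

**Proposition 8.** *Let $\mathcal R\subseteq\mathcal R'$ be symmetric rules, and let $\mathcal T$ be a family of templates with the following properties.*

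*(i) Whenever $x$ is a possible realization of $S_A$ and $(A,x)\in\mathcal R$, there is $\theta\in\mathcal T$ with $(A,\hat\theta)\in\mathcal R'$ and $\theta_j\ge x_{(K_j)}$ for all $j$.*

*(ii) Either $n<M$, or for every $j$ the entry $\theta_j$ takes at most $2^jM$ values as $\theta$ ranges over $\mathcal T$.*

*Then*
$$ADAPT_S(\mathcal R)\le(e+o(1))L(M)\,NA_B(\mathcal R'),\qquad ADAPT_S(\mathcal R)\le(1+o(1))L(M)\,NA_S(\mathcal R').$$

We keep these hypotheses for the next two lemmas. Write $S_i=\xi_i(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$ and the functions $\xi_i$ are non-increasing. Call item $i$ *light* if $0<v_i\le2$, and *heavy* if $v_i>2$. For a light item, put
$$p_i=\min\{v_i,\delta\},\qquad q_i=\xi_i(p_i),$$
and call it *marked* if $U_i\le p_i$. A marked item has $S_i\ge q_i$, and an unmarked light item has $S_i\le q_i$. Let $H(t)$ be the set of light items with $q_i\le t$. Finally, let $w_i=v_i\,P(\{i\}\text{ fits }\mathcal R)$.

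**Definition 9.** A *certificate* is a template $\theta\in\mathcal T$ together with a vector $g\in[0,1]^n$ whose support $G$ satisfies $G\subseteq H(\theta_0)$ and $(G,\hat\theta)\in\mathcal R'$, such that
$$\sum_ig_iv_i=W,\qquad \sum_ig_iP(S_i>\theta_j)\le DK_j\quad(j=1,\dots,J).\tag{3}$$

**Lemma 10.** *A certificate yields random non-adaptive policies for $\mathcal R'$ with expected value at least $\alpha_B$ in BKP and at least $\alpha_S$ in SKP. Here $\alpha_B=1/e-o(1)$ and $\alpha_S=1-o(1)$ depend only on $M$ and are less than $1$.*

**Proof.** Let $a=1$ for BKP and $a=1/\delta$ for SKP. Form a set $B$ by including each item $i$ independently with probability $ag_i/W\le g_i/(4D)$. Insert the items of $B$ in order of their indices. Put $r_i=ag_iv_i/W$. Then $\sum_i r_i=a$ and $r_i\le1/(2D)\le\delta$. The probability that $i$ is in $B$ and is marked is at most $r_i$.

Fix $i\in G$. For $j\ge1$, the number of items of $B\setminus\{i\}$ with size above $\theta_j$ is a sum of independent indicators. By (3), its mean, and hence its variance, is at most $K_j/4$. By Chebyshev's inequality, it reaches $K_{j-1}=K_j/2$ with probability at most $4/K_j$. Let $F_i$ be the event that this happens for some $j\ge1$. Then $P(F_i)\le4/K$, and $F_i$ is independent of whether $i\in B$.

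Unmarked items of $G$ have size at most $\theta_0$. So by (2), outside $F_i$, every subset of $B$ without marked items fits $\mathcal R'$.

In BKP, a selected item $i$ is therefore paid if $F_i$ fails and no item of $B$ is marked. Since $1-r\ge e^{-r/(1-\delta)}$ for $0\le r\le\delta$, the expected value is at least
$$\sum_ir_i\Big[(1-\delta)\prod_{i'\ne i}(1-r_{i'})-\frac4K\Big]\ge(1-\delta)e^{-1/(1-\delta)}-\frac4K=:\alpha_B .$$
In SKP only the marks up to item $i$ matter. The expected value is at least
$$\sum_ir_i\Big[(1-\delta)\prod_{i'<i}(1-r_{i'})-\frac4K\Big]=(1-\delta)\Big(1-\prod_i(1-r_i)\Big)-\frac{4}{\delta K}.$$
This is at least $\alpha_S:=(1-\delta)(1-e^{-1/\delta})-4/(\delta K)$. The limits follow from (1). □

**Lemma 11.** *If there is no certificate and $w_i\le1$ for all $i$, then $ADAPT_S(\mathcal R)\le(1+o(1))L(M)$.*

**Proof.** Fix a policy for $\mathcal R$, which we may take to be deterministic. Whether it inserts item $i$ is independent of $U_i$.

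*Heavy items.* Since $w_i\le 1$, a heavy item fails to fit on its own with probability at least $1/2$. At most one inserted item fails in this way, so the expected number of inserted heavy items is at most $2$. Item $i$ contributes at most $w_i$ times the probability that it is inserted. Hence heavy items contribute at most $2$ in total.

*Cutting the run.* For $T\subseteq[n]$ and a Borel set $I$, let
$$\Lambda_T(I)=\sum_{i\in T}P(S_i\in I),\qquad N_T(I)=|\{i\in T:S_i\in I\}| .$$
For each $j\ge1$ we choose a family $\mathcal I_j$ of at most $2^jM$ sets such that, for every $\theta\in\mathcal T$, some $I\in\mathcal I_j$ satisfies
$$I\subseteq(\theta_j,\infty),\qquad\Lambda_{[n]}\big((\theta_j,\infty)\setminus I\big)\le1.\tag{4}$$
In the second case of (ii), take the rays $(\theta_j,\infty)$ themselves. If $n<M$, group the rays $(t,\infty)$ by the integer part of $\Lambda_{[n]}((t,\infty))$ and take the intersection of each group. This gives at most $n+1$ sets, and (4) follows from continuity from above of the finite measure $\Lambda_{[n]}$.

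An indicator $X$ with mean $\pi$ has $E(e^{-X})=1-(1-1/e)\pi\le e^{-\pi/2}$. Therefore $\exp(\Lambda_T(I)/2-N_T(I))$ is a non-negative supermartingale as the inserted set $T$ grows, and it starts at $1$. Say that $T$ *raises an alarm* if this quantity is at least $4^jM^2$ for some $j\ge1$ and $I\in\mathcal I_j$. By the maximal inequality for non-negative supermartingales, the probability that an alarm is ever raised is at most
$$\sum_{j\ge1}\frac{2^jM}{4^jM^2}=\frac1M .$$

Cut the run as soon as the policy stops, overflows or raises an alarm. From now on, $T$ is the set inserted up to and including that moment. By monotonicity, every item collected after the cut would also be collected if the continuation started from an empty knapsack. So the items after the cut contribute at most $ADAPT_S(\mathcal R)/M$ in expectation.

*Locating the marks.* Let $A$ be $T$ without its last item, with $A=\emptyset$ if $T=\emptyset$. Then $A$ fits and raises no alarm. Let $\theta$ be a template given by (i) for $(A,S_A)$. For every $j$, fewer than $K_j$ items of $A$ have size above $\theta_j$. By (4) and the absence of an alarm, for $j\ge1$,
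$$\sum_{i\in A}P(S_i>\theta_j)\le1+2K_j+2\ln(4^jM^2)\le 2K_j+(1+3j)+4\lambda\le DK_j .$$
The last step uses $1+3j\le2K_j$ and $\lambda\le K/\delta^3$.

Let $G=A\cap H(\theta_0)$. If $v(G)\ge W$, then $\theta$ and the vector equal to $W/v(G)$ on $G$ and zero elsewhere would form a certificate. Hence $v(G)<W$.

A marked item of $A\setminus G$ has size at least $q_i>\theta_0$, so there are fewer than $K$ of them. Allowing for the last item of $T$, we obtain two facts about every run:

(a) The marked items of $T$ have total value at most $2K+W$.

(b) For some $H$ in the family $\mathcal H=\{H(\theta_0):\theta\in\mathcal T\}$, at most $K$ marked items of $T$ lie outside $H$, and $\sum_{i\in T\cap H}p_i\le W+1$.

The family $\mathcal H$ is a chain of subsets of $[n]$ and does not depend on the run. So $|\mathcal H|\le M$ in both cases of (ii).

*Counting the marks.* Let $m(\cdot)$ denote the number of marked items in a set. For $s>0$, put
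$$X_H=s\,m(T\cap H)-e^s\sum_{i\in T\cap H}p_i .$$
Since $1+(e^s-1)p_i\le\exp(e^sp_i)$, the variable $e^{X_H}$ is the value at a bounded stopping time of a supermartingale that starts at $1$. Thus $E(e^{X_H})\le1$, and Jensen's inequality gives
$$E\big(\max_{H\in\mathcal H}X_H\big)\le\ln|\mathcal H|\le\lambda .$$
By (b), every run satisfies $s\,m(T)\le sK+e^s(W+1)+\max_HX_H$. Choose
$$s=\ln\frac{\delta\lambda}{W+1}=\frac{1-o(1)}{\delta}.$$
Then, by (1),
$$E(m(T))\le K+\frac{(1+\delta)\lambda}s=(1+o(1))L(M).$$

*From marks to value.* The event $i\in T$ is independent of $U_i$, and $v_i/p_i\le1+v_i/\delta$ for light items. By (a) and (1),
$$E\Big(\sum_{i\in T\text{ light}}v_i\Big)=E\Big(\sum_{i\in T\text{ marked}}\frac{v_i}{p_i}\Big)\le E(m(T))+\frac{2K+W}\delta\le(1+o(1))L(M).$$
Adding the three contributions and taking the supremum over policies gives
$$ADAPT_S(\mathcal R)\le2+(1+o(1))L(M)+\frac{ADAPT_S(\mathcal R)}M .$$
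As $ADAPT_S(\mathcal R)$ is finite, the lemma follows. □

**Proof of Proposition 8.** Scale the values so that $NA_B(\mathcal R')=(1-\delta)\alpha_B$. Then $w_i\le NA_B(\mathcal R')\le1$ for all $i$. A random set is no better than the best fixed set, so by Lemma 10 there is no certificate. Lemma 11 gives
$$ADAPT_S(\mathcal R)\le(1+o(1))L(M)=(e+o(1))L(M)\,NA_B(\mathcal R').$$
For the second inequality, scale so that $NA_S(\mathcal R')=(1-\delta)\alpha_S$ and argue in the same way. □

**Proof of the upper bounds in Theorem 3.** Take $\mathcal R'=\mathcal R$ and $M=N+1$. Let $\mathcal T$ consist of the templates whose entries are zero or possible sizes. Given $x$, the template $\theta_j=x_{(K_j)}$ has $\hat\theta\preceq x$, which proves (i). Either assumption of the theorem gives (ii). Now apply Proposition 8 and $ADAPT_B\le ADAPT_S$. □

## 4. The special case of symmetric norms

The upper bound in Theorem 4 is contained in Theorem 3. With extra capacity, the templates can be rounded to a grid that does not depend on $n$.

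**Proof of the upper bounds in Theorem 5.** Rescale the sizes and the norm so that a unit coordinate vector has norm $1$. Then $\|x\|_\infty\le\|x\|\le\|x\|_1$. Let $\mathcal R$ and $\mathcal R'$ be the rules $\|x\|\le1$ and $\|x\|\le1+\varepsilon$. Put $\eta=\varepsilon/3$ and $M=\lceil\varepsilon^{-1}\ln^2(1/\varepsilon)\rceil$.

Let $\mathcal T$ consist of the templates in which each $\theta_j$ is an integer power of $1+\eta$ in the interval $[\eta/(2K4^j),1]$. There are $O((j+\ln(K/\varepsilon))/\varepsilon)$ choices for $\theta_j$. For small $\varepsilon$ this is at most $2^jM$ for all $j$, so (ii) holds.

If $\|x\|\le1$, let $\theta_j$ be the least integer power of $1+\eta$ that is at least $\max\{x_{(K_j)},\eta/(2K4^j)\}$. Then $\theta\in\mathcal T$. Coordinatewise, $\hat\theta\le(1+\eta)(x^\downarrow+z)$, where $x^\downarrow$ is $x$ sorted in non-increasing order and $z$ equals $\eta/(2K4^j)$ on the $j$-th block of coordinates. Moreover,
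$$\|z\|\le\|z\|_1\le\sum_{j\ge0}K_j\frac{\eta}{2K4^j}=\eta .$$
Hence $\|\hat\theta\|\le(1+\eta)^2\le1+\varepsilon$, which proves (i). Proposition 8 applies, and $L(M)=(1+o(1))L(1/\varepsilon)$. □

The rule of Section 2 is not convex, so the lower bounds need another construction. We replace each item by a large batch of items. The sizes in a batch record a code vector for its type, with one range of sizes for each coordinate. The norm reads these coordinates through averages of the largest entries. The next lemma isolates the properties that the code must have.

**Lemma 12.** *Let $k\ge2$ and $d,h,t\ge1$ be integers, let $\sigma,\mu\in(0,1)$, and consider the search with $R=8kt$. Suppose we are given numbers $0<\beta_1<\dots<\beta_{R^k}\le1$, vectors $y(u)\in[0,h]^d$ and $\varphi(u)\in\mathbb R_+^d$ for each type $u$, and vectors $Y(\ell)\le Y'(\ell)$ in $[0,h]^d$ for each $0\le \ell<R^k$, with the following properties.*

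*(A) In the run with final value $\ell$, every missed type $u$ has $y(u)\le Y(\ell)$, and every hit type $u$ has $y(u)\le Y'(\ell)$.*

*(B) There are $t$ orderings of the types such that each coordinate of $y$ is non-decreasing along one of them.*

*(C) For all $u$ and $\ell$,*
$$\beta_u-\beta_{\ell+1}+\varphi(u)\cdot\Big(\frac{Y(\ell)+Y'(\ell)}2+\sigma\mathbf 1-y(u)\Big)\le-\mu .$$

*Put $b=dh+1$ and $Q=\lceil16kRb/\sigma\rceil$. Then there are an instance with at most $2Q^dR^k$ items and a symmetric norm such that $ADAPT_B\ge kR/4$ under $\|x\|\le1$, and $NA_S\le6R$ under $\|x\|\le1+\varepsilon$ whenever*
$$0\le\varepsilon\le\frac{\mu}{b\,(1+\max_u\|\varphi(u)\|_1)}.\tag{5}$$

**Proof.** *The items.* Let $Z=2Q^d$, and let $\rho_c=(d-c)h$ for $c=1,\dots,d$. Each type $u$ has a batch of $Z$ items, each of value $1/Z$. The size of such an item is

- $b-\beta_u$ with probability $1/(RZ)$, in which case the item has *level* $0$;
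- $\rho_c+y_c(u)$ with probability $Q^c/Z$, for $c=1,\dots,d$, in which case it has *level* $c$;
- $0$ with the remaining probability, in which case it has no level.

Sizes of level $0$ lie in $[dh,b]$, and sizes of level $c\ge1$ lie in $[\rho_c,\rho_c+h]$. Thus sizes do not increase with the level.

*The norm.* Let $a_c(x)$ be the average of the $4kQ^c$ largest entries of $x$, and let $a(x)=(a_1(x),\dots,a_d(x))$. Define
$$f_u(x)=x_{(1)}+\varphi(u)\cdot a(x),\qquad\gamma_u=b-\beta_u+\varphi(u)\cdot(\rho+y(u)),\qquad\|x\|=\max_u\frac{f_u(|x|)}{\gamma_u-\mu}.$$
Here $1\le\gamma_u\le b(1+\|\varphi(u)\|_1)$. The sum of a given number of the largest absolute entries is a symmetric norm, and hence so is $\|\cdot\|$. By (5),
$$f_u(x)\ge\gamma_u\quad\Longrightarrow\quad\|x\|>1+\mu/\gamma_u\ge1+\varepsilon.\tag{6}$$

*The adaptive policy.* Run the search. A type is tested by inserting its whole batch, and the test is a hit if some item has level $0$. For the analysis, let the search finish regardless of overflows. If its final set fits, then no overflow occurred. A hit has probability at most $1/R$, so by Lemma 7 the expected number of tests is at least $kR/2$. There are never more than $kR$ tests.

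Call a batch *irregular* if, for some $c\in\{0,\dots,d\}$, it has more than $2Q^c$ items of level $c$. For $c=0$ this has probability at most $R^{-3}$, by a union bound over triples. For $c\ge1$ it has probability at most $Q^{-c}$, by Chebyshev's inequality. Each batch is independent of the decision to test it. So the search meets an irregular batch with probability at most $kR(R^{-3}+2/Q)\le1/4$.

Suppose that it meets none. Let $x$ be its final size vector and $\ell$ its final value. All items of level $0$ have types above $\ell$, so $x_{(1)}\le b-\beta_{\ell+1}$. For $c\ge1$, property (A) divides the entries of $x$ into three groups:

- At most $4kRQ^{c-1}$ entries have level less than $c$. Each is at most $b$.
- At most $2kQ^c$ entries have level $c$ and come from hit batches. Each is at most $\rho_c+Y'_c(\ell)$.
- Every other entry is at most $\rho_c+Y_c(\ell)$.

Averaging the $4kQ^c$ largest entries gives
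$$a_c(x)\le \rho_c+\frac{Y_c(\ell)+Y'_c(\ell)}2+\frac{Rb}Q .$$
Since $Rb/Q\le\sigma$, property (C) yields $f_u(x)\le\gamma_u-\mu$ for every $u$. Hence the final set fits. Each batch has value $1$, so $ADAPT_B\ge kR/2-kR/4=kR/4$.

*Non-adaptive policies.* Fix any set of $3RZ$ items. For each ordering in (B), sort these items by their types and reserve the last $8kZ$. At most $8ktZ=RZ$ items are reserved, so at least $2RZ$ are not. With probability at least $1-e^{-2}$, some unreserved item has level $0$.

For each coordinate $c$, consider the items reserved for an ordering along which $y_c$ is non-decreasing. The number of them that have level $c$ is binomial with mean $8kQ^c$. By Chebyshev's inequality, it is below $4kQ^c$ with probability at most $1/(2kQ^c)$. These probabilities sum to at most $1/Q$.

So with probability at least $1-e^{-2}-1/Q\ge1/2$, an unreserved item has level $0$ and none of these $d$ counts is below its threshold. Let $u$ be the type of that item, and let $x$ be the size vector of the set. Then $x_{(1)}\ge b-\beta_u$. By the choice of the reserved items, $a_c(x)\ge \rho_c+y_c(u)$ for all $c$. Thus $f_u(x)\ge\gamma_u$, and by (6) the set does not fit even with capacity $1+\varepsilon$.

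Now cut any fixed sequence into consecutive blocks of $3RZ$ items, with a possibly shorter last block. An item of block $j+1$ is collected only if each of the first $j$ blocks fits on its own. These events are independent, so $NA_S\le3R\sum_{j\ge0}2^{-j}=6R$. □

The lemma gives a ratio of at least $k/24$ in both models. We apply it to two codes. The first uses few coordinates, which keeps the number of items small.

**Proof of the lower bound in Theorem 4.** Take $d=t=3k$, so that $R=24k^2$, and take $h=R^2$. Property (B) holds because each coordinate has its own ordering. Group the coordinates into $k$ triples. For a type $u$ whose last non-zero digit is $u_s$, define $y(u)$ and an auxiliary vector $\psi(u)$ as follows.

| Triple $r$ | $y(u)$ | $\psi(u)$ |
|---|---|---|
| $r<s$ | $(u_r,\ R^2-u_r^2,\ 0)$ | $(2Ru_r,\ R,\ 0)$ |
| $r=s$ | $(0,\ 0,\ u_s)$ | $(0,\ 0,\ 1)$ |
| $r>s$ | $(0,\ 0,\ 0)$ | $(0,\ 0,\ 0)$ |

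Let the $r$-th triple of $Y(\ell)$ be $(\ell_r,R^2-\ell_r^2,\ell_r)$, and let that of $Y'(\ell)$ be $(\ell_r,R^2-\ell_r^2,\ell_r+1)$. Lemma 7 gives (A).

Put $\sigma=1/(8kR^2)$. Since $\|\psi(u)\|_1\le2kR^2$,
$$\psi(u)\cdot\Big(\frac{Y(\ell)+Y'(\ell)}2+\sigma\mathbf 1-y(u)\Big)\le-R\sum_{r<s}(u_r-\ell_r)^2+\ell_s-u_s+\frac34.\tag{7}$$
The right-hand side is always at most $R$. If $u>\ell$, then either $u_r\ne\ell_r$ for some $r<s$, or $u_s>\ell_s$. In both cases it is at most $-1/4$.

Set
$$\beta_u=(8R+2)^{u-R^k},\qquad\varphi(u)=8\beta_u\psi(u),\qquad\mu=\beta_1 .$$
If $u>\ell$, then by (7) the left-hand side of (C) is at most $\beta_u-2\beta_u=-\beta_u$. If $u\le\ell$, it is at most $\beta_u-(8R+2)\beta_u+8R\beta_u=-\beta_u$. So (C) holds.

Here $Q=k^{O(1)}$, so the instance has $k^{O(k)}$ items. With at most $N$ items we can therefore take $k=\Omega(L(N))$. Apply Lemma 12 with $\varepsilon=0$. □

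The second code uses many coordinates but has a much larger margin $\mu$.

**Proof of the lower bound in Theorem 5.** Take $t=h=1$, $R=8k$ and $d=R^k-1$. Let $y(u)$ have ones in its first $u$ coordinates and zeros elsewhere. Let $Y(\ell)$ have ones in its first $\ell$ coordinates and zeros elsewhere, and let $Y'(\ell)=\mathbf 1$. Then (A) follows from Lemma 7, and (B) holds for the natural ordering.

Let $\varphi(u)$ be $4$ times the $u$-th unit vector, and put
$$\beta_u=\frac u{R^k},\qquad\sigma=\frac1{8R^k},\qquad\mu=\frac1{2R^k}.$$
If $u>\ell$, the left-hand side of (C) is at most $1+4(\sigma-\tfrac12)\le-\mu$. If $u\le\ell$, it is at most $-R^{-k}+4\sigma=-\mu$. So (C) holds.

Condition (5) reads $\varepsilon\le1/(10\,(8k)^{2k})$. The largest $k$ that satisfies it is $\Omega(L(1/\varepsilon))$, and Lemma 12 completes the proof. □

## 5. Computing the non-adaptive policy

**Proof of Theorem 6.** Use the rules and template families from the proofs of the upper bounds in Theorems 3 and 5. In case (a), a template has $O(\log n)$ entries, each of which is zero or a listed size. So $|\mathcal T|=\Sigma^{O(\log n)}$. In case (b), for fixed $\varepsilon$, a template is a monotone sequence of $O(\log n)$ entries from a set of $O(\log n)$ numbers. There are at most $2^{m+m'}$ non-increasing sequences of length $m$ from a set of $m'$ numbers, so $|\mathcal T|$ is polynomial in $n$.

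Since $\mathcal R'$ is pure, one oracle call decides whether $\hat\theta$ is feasible. If it is, a certificate with template $\theta$ is a solution of the linear system (3) with $0\le g\le1$ and $g_i=0$ outside $H(\theta_0)$. So we can find a certificate, or establish that none exists, by solving at most $|\mathcal T|$ linear programs.

Compute $w=\max_iw_i$ with the oracle. We may assume $w>0$. For $\tau=w,(1+\delta)w,(1+\delta)^2w,\dots$, divide all values by $\tau$ and look for a certificate. Stop at the first $\tau$ for which there is none. This takes polynomially many steps, because no certificate exists once $\tau W>\sum_iv_i$. By Lemma 11, in the original units,
$$ADAPT_S(\mathcal R)\le(1+o(1))L(M)\,\tau .$$

If $\tau=w$, return a single item attaining $w$, which earns at least $\tau$. Otherwise, apply Lemma 10 to the certificate found for $\tau/(1+\delta)$. The resulting policy earns at least $\alpha_B\tau/(1+\delta)$ in BKP, or $\alpha_S\tau/(1+\delta)$ in SKP. In each case the claimed ratio follows. □
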